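# An $\tilde O(n^{1/4})$-iteration bound for the large-step primal-dual affine algorithm on two Gaussian models of linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonzaga and Todd reduce the primal-dual potential function with parameter $\rho=n+\nu\sqrt n$ by separately scaled primal or dual steps. For constant $\nu$ they proved a bound of $O(n^{1/2}L)$ iterations and predicted that $O(n^{1/4}L)$ would usually suffice. We analyze their algorithm with a line search, started on the central path. Under a regularity condition on the path, reducing the duality gap by a factor $\varepsilon$ takes $(\sqrt n/\nu)\ln(1/\varepsilon)$ iterations, from above and from below, for $2\le\nu\le n^{1/4}$. Both the count and the range of $\nu$ are up to powers of the regularity parameter.

With high probability this parameter is polylogarithmic in two Gaussian models with proportional dimensions. In a nondegenerate model the result covers exact line search and any fixed $\varepsilon$. In a degenerate model it covers $\varepsilon\ge2^{-n}$ and exact solution, provided no step changes a variable by a factor of more than $\ln n$. In these settings the prediction is false for constant $\nu$, and true up to logarithmic factors for $\nu$ near $n^{1/4}$.

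## 1. Introduction

This paper studies the typical number of iterations taken by a potential-reduction algorithm for the problem

$$\text{(P)}\qquad \min\ c^Tx,\qquad Ax=b,\qquad x\ge0,$$

where $A$ is $m\times n$ of rank $m$. The algorithm is that of Gonzaga and Todd [7]. It moves either the primal or the dual iterate along a scaled projected gradient, and it imposes no neighborhood of the central path.

Write $F_+(P)$ for the strictly positive feasible points of (P), and $F_+(D)$ for the strictly positive dual slacks $s=c-A^Ty$. We suppose that both sets are nonempty. The function to be reduced is that of Tanabe [12] and Todd and Ye [14],

$$\phi(x,s):=\rho\ln x^Ts-\sum_j\ln x_js_j,\qquad \rho=n+\nu\sqrt n. \tag{1}$$

It is also used by Ye [15] and by Kojima, Mizuno and Yoshise [9]. A constant decrease per iteration, as proved in [7], means that $O(\nu\sqrt n\ln(1/\varepsilon))$ iterations from a central pair reduce the gap $x^Ts$ by a factor $\varepsilon$.

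Two further claims are made in [7] on heuristic grounds. The first, following Gonzaga [6], is that a larger $\nu$ should help, although it worsens the bound. The second is that a decrease of order $n^{1/4}$ is usually available, so that $\sqrt n$ can be replaced by $n^{1/4}$. The argument treats the direction toward the central path as uniformly random at each iteration. Mizuno, Todd and Ye [10] give a similar one-step analysis of other methods. As Dunagan, Spielman and Teng [4, §1.6] observe, it is unclear how to make such analyses rigorous. The difficulty is that the data are drawn only once and every iterate depends on them.

Among rigorous results, Anstreicher, Ji, Potra and Ye [1] obtain $O(\sqrt n\ln n)$ expected iterations for a self-dual method on a degenerate model of Todd [13]. Sonnevend, Stoer and Zhao [11] obtain the exponent $1/4$ for path following on special classes of problems. Bertsimas and Luo [2] construct examples on which several potential-reduction algorithms need $\Omega(\sqrt nL)$ iterations, even with a line search.

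We show that, with a line search and a central start, the number of iterations is

$$\frac{\sqrt n}{\nu}\ln\frac1\varepsilon$$

to within a factor $K^{15}$ in either direction, for $2\le\nu\le n^{1/4}K^{-17}$ (theorem 3.1). Here $K\ge\max\{100,\ln n\}$ measures how evenly the projection matrices along the central path are spread. The line search may be exact if the diagonal entries of these matrices stay away from 0 and 1. Otherwise we limit the factor by which one step can change a variable.

We then bound $K$ for two Gaussian models of the kind introduced in [13], with $m$ proportional to $n$ (theorem 4.1). In the nondegenerate model, $K$ is at most a power of $(\ln n)/\varepsilon$, and exact line search is covered. In the degenerate model, $K$ is at most a power of $\ln n$ for all $\varepsilon\ge2^{-n}$, and the limited search is covered. In these settings the first claim of [7] is therefore correct. The second fails for constant $\nu$, and holds up to powers of $K$ when $\rho-n$ is about $n^{3/4}$. Unlike the bounds of [1], ours hold with high probability and do not count the work of finding the starting pair.

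Our analysis compares the iterates with the $\alpha$-centers $x(\alpha)\in F_+(P)$ and $s(\alpha)\in F_+(D)$, defined by

$$X(\alpha)S(\alpha)e=\alpha^{-1}e. \tag{2}$$

Here $e$ is the vector of ones, and $X$, $S$, $Z$, $W$ are the diagonal matrices formed from $x$, $s$, $z$, $w$. We write $\mathcal N$ and $\mathcal R$ for null space and range, and unmarked norms are Euclidean.

For large $\nu$ the iterates lie far outside the region where Newton's method converges quadratically. Our main observation is that, when the projection matrix has small off-diagonal entries, each component of the search direction is still nearly determined by the corresponding variable alone. This remains true at all points up to a distance of about $n^{1/4}$ from the center. Randomness is therefore needed only along the central path, which does not depend on the algorithm.

Section 2 proves this observation. Section 3 states the algorithm and derives the two-sided bound. Section 4 treats the random models, and section 5 lists what remains open.

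## 2. Preliminaries

### 2.1 Scaling

We scale by the center, not by the current iterate. Let $P=P(\alpha)$ be the orthogonal projection onto $X(\alpha)^{-1}\mathcal N(A)$. By (2), $Q:=I-P$ projects onto $S(\alpha)^{-1}\mathcal R(A^T)$. Differentiating (2) gives

$$\frac{d\ln x_j(\alpha)}{d\ln\alpha}=-(Pe)_j,\qquad \frac{d\ln s_j(\alpha)}{d\ln\alpha}=-(Qe)_j. \tag{3}$$

For $x\in F_+(P)$ and $s\in F_+(D)$ put

$$z:=X(\alpha)^{-1}x,\qquad w:=S(\alpha)^{-1}s.$$

Then $z-e\in\mathcal R(P)$ and $w-e\in\mathcal R(Q)$.

Now let $\alpha=\rho/x^Ts$, so that $-X\nabla_x\phi=-S\nabla_s\phi=e-\alpha Xs$. The search directions of [7] are the projection $p^P$ of this vector onto $X^{-1}\mathcal N(A)$ and its projection $p^D$ onto $S^{-1}\mathcal R(A^T)$.

The vector $X(s-s(\alpha))$ is orthogonal to $X^{-1}\mathcal N(A)$, and $\alpha Xs(\alpha)=z$. Hence $p^P$ is the projection of $e-z$ onto $Z^{-1}\mathcal R(P)$. In the same way, $p^D$ is the projection of $e-w$ onto $W^{-1}\mathcal R(Q)$. Each primal statement below thus has a dual version, obtained by exchanging $z$ with $w$ and $P$ with $Q$.

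### 2.2 A measure of centrality

Let $\omega(t):=t-1-\ln t=\int_1^t(1-1/u)\,du$. Then

$$\frac{(t-1)^2}{2\max\{1,t\}}\le\omega(t)\le\frac{(t-1)^2}{2\min\{1,t\}},\qquad |\ln t|\le\omega(t)+\sqrt{2\omega(t)}. \tag{4}$$

The last inequality follows from $|\ln t|=\omega(t)+(1-t)$ when $t\le1$, and from $\omega(t)\ge(\ln t)^2/2$ when $t\ge1$. Define

$$\Gamma^P(x,\alpha):=\sum_j\omega(z_j),\qquad \Gamma^D(s,\alpha):=\sum_j\omega(w_j).$$

These are the amounts by which the penalized functions of [7] exceed their minima. Let $\Gamma(x,s)$ be their sum at $\alpha=\rho/x^Ts$.

For this $\alpha$ we have $z^Tw=\rho$ and $(z-e)^T(w-e)=0$, so

$$e^T(z-e)+e^T(w-e)=\nu\sqrt n. \tag{5}$$

Thus $\Gamma(x,s)=\nu\sqrt n-\sum_j\ln(\alpha x_js_j)$. Comparing with (1),

$$\Gamma(x,s)=\phi(x,s)+\nu\sqrt n\ln\alpha+\text{const}, \tag{6}$$

where the constant depends only on $n$ and $\nu$. The arithmetic-geometric mean inequality gives

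$$\Gamma(x,s)\ge\Gamma_{\min}:=n\,\omega(\rho/n), \tag{7}$$

with equality on the central path. By (4), $\nu^2/4\le\Gamma_{\min}\le\nu^2/2$ when $\nu\le\sqrt n$.

### 2.3 Regular paths

**Definition 2.1.** Let $K\ge2$. The central path is *$K$-regular* on an interval if, for every $\alpha$ in it,

- (R1) $|P_{ij}|\le K/\sqrt n$ for $i\ne j$;
- (R2) $\|Pe\|_\infty\le K$ and $\|Qe\|_\infty\le K$;
- (R3) $\|Pe\|^2\ge n/K$ and $\|Qe\|^2\ge n/K$.

It is *$K$-balanced* there if $P_{jj}\ge1/K$ and $Q_{jj}\ge1/K$ for all $j$ and all such $\alpha$.

**Proposition 2.1.** Let $P$ satisfy (R1), and let $x\in F_+(P)$ have

$$\Gamma^P:=\Gamma^P(x,\alpha)\le\frac{\sqrt n}{32K^6}.$$

Suppose that $P_{jj},Q_{jj}\ge1/K$ for every $j$ with $z_j\notin[1/K,K]$. Then the projection $p$ of $e-z$ onto $Z^{-1}\mathcal R(P)$ satisfies

- (a) $\|p\|_\infty\le2K$;
- (b) $p_j\ge1/4$ if $z_j\le1/2$, and $p_j\le-1/4$ if $z_j\ge2$;
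- (c) $\|z-e\|\le18K^3\|p\|$.

**Proof.** Let $r:=\|z-e\|$, let $J:=\{j:z_j\notin[1/K,K]\}$, and let $T$ be the complement of $J$.

Since $\omega>1/6$ outside $[1/2,2]$, we have $|J|\le6\Gamma^P$. By (R1), the absolute off-diagonal entries in a row of the submatrix $P_{JJ}$ sum to at most $1/(2K)$. Gershgorin's theorem then bounds the eigenvalues of both $P_{JJ}$ and $Q_{JJ}$ by $1-1/(2K)$. A vector $f\in\mathcal R(P)$ has $\|f_J\|^2\le\lambda_{\max}(P_{JJ})\|f\|^2$, and similarly for $Q$. Hence

$$\|f\|^2\le2K\|f_T\|^2\qquad\text{for } f\in\mathcal R(P)\cup\mathcal R(Q). \tag{8}$$

Applying this to $z-e$ and using (4),

$$r^2\le4K^2\Gamma^P. \tag{9}$$

The orthogonal complement of $Z^{-1}\mathcal R(P)$ is $Z\mathcal R(Q)$. Therefore

$$u:=Z^{-1}(e-z-p)\in\mathcal R(Q),\qquad h:=z-e+Zp\in\mathcal R(P),$$

and $v:=u+h$ satisfies $Pv=h$. Substituting $p_j=1-z_j-z_ju_j$ gives

$$h_j=-(1-z_j)^2-z_j^2u_j,\qquad v_j=(1-z_j)(u_j-p_j). \tag{10}$$

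Both $p$ and $Zu$ are projections of $e-z$, so their norms are at most $r$. Thus $\|u_T\|\le Kr$, and (8) yields $\|u\|\le K^2r$. By (10) and the Cauchy-Schwarz inequality, $\|v\|_1\le2K^2r^2$. The off-diagonal contribution $\chi_j:=\sum_{i\ne j}P_{ji}v_i$ is therefore small:

$$|\chi_j|\le\frac{2K^3r^2}{\sqrt n}\le\frac{8K^5\Gamma^P}{\sqrt n}\le\frac1{4K}. \tag{11}$$

Row $j$ of $Pv=h$ reads $Q_{jj}h_j=P_{jj}u_j+\chi_j$. Solving this with (10), we obtain

$$u_j=-\frac{Q_{jj}(1-z_j)^2+\chi_j}{P_{jj}+Q_{jj}z_j^2},\qquad
p_j=(1-z_j)\frac{P_{jj}+Q_{jj}z_j}{P_{jj}+Q_{jj}z_j^2}+H_j\chi_j, \tag{12}$$

where $H_j:=z_j/(P_{jj}+Q_{jj}z_j^2)$.

On $T$ we have $H_j\le\max\{z_j,1/z_j\}\le K$, and on $J$ we have $H_j\le Kz_j/(1+z_j^2)\le K$. So $|H_j\chi_j|\le1/4$. The first term of $p_j$ has absolute value at most

$$\frac{(1+z_j)(P_{jj}+Q_{jj}z_j)}{P_{jj}+Q_{jj}z_j^2}=1+H_j,$$

which proves (a). The fraction multiplying $1-z_j$ in (12) is a weighted mean of $1$ and $1/z_j$. The first term is therefore at least $1/2$ if $z_j\le1/2$, and at most $-1/2$ if $z_j\ge2$. This proves (b).

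For (c), note that $|J|\le16\|p\|^2$ by (b), and that $|u_j|\le2K$ on $J$ by (12). From $(e-z)^Tu=0$,

$$\sum_{j\in T}\frac{(1-z_j)^2}{z_j}=\sum_{j\in T}\frac{(1-z_j)p_j}{z_j}-\sum_{j\in J}(1-z_j)u_j\le Kr\|p\|+2Kr\sqrt{|J|}\le9Kr\|p\|.$$

By (8), the left side is at least $r^2/(2K^2)$. ∎

The next result says that one point cannot be close to two well-separated centers.

**Proposition 2.2.** Let (R3) hold between $\alpha$ and $\alpha'$. If $\Gamma^P(x,\alpha)$ and $\Gamma^P(x,\alpha')$ are both at most $E$, where $E\le n$, then

$$|\ln(\alpha'/\alpha)|\le5K\sqrt{E/n}.$$

**Proof.** Keep $x$ fixed. By (3), the derivative of $\sum_j\ln z_j$ with respect to $\ln\alpha$ is $e^TPe=\|Pe\|^2\ge n/K$. By (4), at both ends $|\sum_j\ln z_j|\le E+\sqrt{2nE}\le\frac52\sqrt{nE}$. ∎

## 3. The algorithm

We use the rule suggested in [7] of moving in the space with the larger projected gradient.

**Algorithm**

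Given $\bar\alpha>0$, $\nu\ge2$, $2\le\Lambda\le\infty$ and $0<\varepsilon\le1/2$:

- set $k\leftarrow0$, $\rho\leftarrow n+\nu\sqrt n$, $(x^0,s^0)\leftarrow(x(\bar\alpha),s(\bar\alpha))$.

**Repeat** until $(x^k)^Ts^k\le\varepsilon\,(x^0)^Ts^0$:

- **direction:** at $(x,s)=(x^k,s^k)$, let $p$ be whichever of $p^P$ and $p^D$ has the larger norm;
- **trial points:** for $\beta\ge0$, these are $(X(e+\beta p),s)$ in the first case and $(x,S(e+\beta p))$ in the second;
- **line search:** minimize $\phi$ over those $\beta$ for which every $1+\beta p_j$ is positive and lies in $[1/\Lambda,\Lambda]$;
- **update:** call the result $(x^{k+1},s^{k+1})$ and set $k\leftarrow k+1$.

**end.**

The choice $\Lambda=\infty$ is exact line search. The step with $\|\beta p\|=1/6$ analyzed in [7] is always among those allowed, so the worst-case guarantee proved there is retained.

**Theorem 3.1.** Let $K\ge\max\{100,\ln n\}$ and $2\le\nu\le n^{1/4}K^{-17}$. Suppose that the central path is $K$-regular on $\mathcal I:=[\bar\alpha,4\bar\alpha/\varepsilon]$, and that either

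- (i) $\Lambda\le K/4$, or
- (ii) the path is also $K$-balanced on $\mathcal I$.

Then every iteration decreases $\phi$ by at least $K^{-12}\nu^2$ and at most $K^{27}\nu^2$. The number $k^*$ of iterations satisfies

$$K^{-15}\,\frac{\sqrt n}{\nu}\ln\frac1\varepsilon\ \le\ k^*\ \le\ K^{15}\,\frac{\sqrt n}{\nu}\ln\frac1\varepsilon. \tag{13}$$

**Proof.** Put $E:=K^{26}\nu^2$ and $\theta:=10K\sqrt{E/n}=10K^{14}\nu/\sqrt n$. The assumptions on $K$ and $\nu$ give

$$E\le\frac{\sqrt n}{32K^6},\qquad \nu\sqrt n\,\theta\le K^{-11}E,\qquad 2K\theta\le\frac1{32K}. \tag{14}$$

Let $\alpha_k:=\rho/(x^k)^Ts^k$, and let $\phi_k$, $\Gamma_k$, $z^k$, $w^k$ refer to the $k$th iterate and $\alpha_k$. Then $\alpha_0=\bar\alpha\rho/n\in[\bar\alpha,2\bar\alpha]$ and $\Gamma_0=\Gamma_{\min}$. By (6) and (7), any pair with $\phi\le\phi_0$ satisfies

$$\nu\sqrt n\,\ln(\alpha/\alpha_0)\ge\phi_0-\phi\ge0,\qquad\text{where } \alpha=\rho/x^Ts. \tag{15}$$

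We prove by induction that every iterate, including the last, has the following properties:

- (H1) $\alpha_k\in\mathcal I$ and $\Gamma_k\le E$;
- (H2) all components of $z^k$ and $w^k$ are at least $n^{-2}$, and in case (i) they lie in $[1/K,K]$.

For $k=0$, (H1) is clear. Property (H2) follows from (3) and (R2), since $\ln(\alpha_0/\bar\alpha)\le\theta$.

Assume both properties up to $k$, and suppose the algorithm has not stopped, so that $\alpha_k<2\bar\alpha/\varepsilon$. By symmetry we may take iteration $k$ to be a primal step. Proposition 2.1 applies in both spaces. By (4) and $K\ge\ln n$, we have $\omega(t)\le8K(t-1)^2$ for $t\ge n^{-2}$. Since $p$ is the longer direction, part (c) gives

$$\Gamma_k\le8K\left(\|z^k-e\|^2+\|w^k-e\|^2\right)\le5184K^7\|p\|^2. \tag{16}$$

In particular, $p\ne0$.

*The gap changes little.* Write $\phi(\beta)$, $\alpha(\beta)$ and $\Gamma(\beta)$ for the values at a positive trial point. The function $\exp(\phi(\beta)/\rho)$ is a positive affine function divided by the concave function $\prod_j(1+\beta p_j)^{1/\rho}$. Hence the set $\mathcal B$ of all $\beta\ge0$ with a positive trial point and $\phi(\beta)\le\phi_k$ is an interval. We claim that

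$$|\ln(\alpha(\beta)/\alpha_k)|<\theta\qquad\text{for all }\beta\in\mathcal B. \tag{17}$$

Otherwise the left side equals $\theta$ at some $\beta\in\mathcal B$. There $\alpha(\beta)\in\mathcal I$ by (15), and $\Gamma(\beta)\le E+\nu\sqrt n\,\theta\le2E$ by (6). The dual iterate has not moved, so the dual version of proposition 2.2 gives $\theta\le5K\sqrt{2E/n}<\theta$. This contradiction proves (17).

It follows that $\Gamma(\beta)\le2E$ on $\mathcal B$. The corresponding trial points thus stay in a compact subset of the open orthant, and the line search attains its minimum. Also $\alpha_{k+1}\in\mathcal I$.

*The potential decreases.* Write the gap at the trial point as $(1-\beta\kappa)(x^k)^Ts^k$. Since $\phi'(0)=-\|p\|^2$,

$$\phi'(\beta)=-\frac{\rho\kappa}{1-\beta\kappa}-\sum_j\frac{p_j}{1+\beta p_j}\ \le\ -\|p\|^2+\beta\sum_j\frac{p_j^2}{1+\beta p_j}. \tag{18}$$

For $\beta\le1/(4K)$, part (a) gives $|\beta p_j|\le1/2$. Such steps are allowed, and they have $\phi'(\beta)\le-\|p\|^2/2$. The chosen step therefore has $\beta\ge1/(4K)$, and by (16) and (7),

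$$\phi_k-\phi_{k+1}\ge\frac{\|p\|^2}{8K}\ge K^{-11}\Gamma_k\ge K^{-12}\nu^2. \tag{19}$$

Combining (6), (14), (17) and (19),

$$\Gamma_{k+1}\le(1-K^{-11})\Gamma_k+\nu\sqrt n\,\theta\le E.$$

This proves (H1). Equation (6) also gives $\phi_k-\phi_{k+1}\le E+\nu\sqrt n\,\theta\le K^{27}\nu^2$.

At the chosen step $\phi'(\beta)\le0$, since otherwise a shorter step would be better. Multiplying the equality in (18) by $\beta$, we find

$$\sum_j\frac1{1+\beta p_j}\le n+\rho\left(\frac{\alpha_{k+1}}{\alpha_k}-1\right)\le3n. \tag{20}$$

*No variable escapes.* We verify (H2) for $z^{k+1}$. The argument does not use the type of iteration $k$, so it also applies to $w^{k+1}$.

If no primal step has yet been taken, then $x^{k+1}=x(\bar\alpha)$. Proposition 2.2 gives $|\ln(\alpha_{k+1}/\bar\alpha)|\le\theta$, and (H2) follows from (3) and (R2).

Otherwise, let $l\le k$ be the latest primal iteration, with direction $p$ and step $\beta$. By (17), $|\ln(\alpha_{l+1}/\alpha_l)|\le\theta$. Since $x^{l+1}=x^{k+1}$, proposition 2.2 gives $|\ln(\alpha_{k+1}/\alpha_{l+1})|\le\theta$. By (3), (R2) and (14),

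$$\frac{z_j^{k+1}}{z_j^l}=(1+\beta p_j)\exp(\tau_j),\qquad |\tau_j|\le\frac1{32K}.$$

By part (b) and $\beta\ge1/(4K)$, this ratio is at least 1 when $z_j^l\le1/2$, and at most 1 when $z_j^l\ge2$. By (20) it is always at least $1/(6n)$. Thus

$$z_j^{k+1}\ge\min\{z_j^l,\,1/(12n)\}\ge n^{-2}.$$

In case (i) the ratio also lies in $[1/(2\Lambda),2\Lambda]$, so

$$\min\{z_j^l,\,1/(4\Lambda)\}\le z_j^{k+1}\le\max\{z_j^l,\,4\Lambda\}.$$

This completes the induction.

Finally, the algorithm stops as soon as $\ln(\alpha_k/\alpha_0)\ge\ln(1/\varepsilon)$. By (17), $k^*\theta\ge\ln(1/\varepsilon)$. By (15) and (19), $(k^*-1)K^{-12}\nu^2<\nu\sqrt n\ln(1/\varepsilon)$. These two inequalities imply (13). ∎

**Remarks**

a) The proof indicates where the heuristic of [7] goes wrong. It supposes that the normalized displacement between an iterate and its center has inner product at most $n^{1/4}$ with $e$. Here (9) gives $\|z-e\|,\|w-e\|\le2K^{14}\nu$. By (5), one of these two displacements, once normalized, has inner product at least $\sqrt n/(4K^{14})$ with $e$. The other ingredient of the heuristic, that no component of the direction is large, is supplied by proposition 2.1(a).

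b) The theorem does not require randomness. Suppose that (P) and its dual have unique nondegenerate optimal solutions. Then $Q(\alpha)$ converges to the diagonal matrix with ones in the $m$ basic positions. The path is therefore $K$-regular on $[\bar\alpha,\infty)$ for large $\bar\alpha$, whenever $K>n/\min\{m,n-m\}$. From such a start, with $K$, $\nu$ and $\Lambda$ as in case (i), inequality (17) shows that the gap converges only linearly. The superlinear convergence left possible by [7, theorem 4.1] does not occur for this step rule.

## 4. Random problems

Fix $0<\gamma<1/4$. Let $A$ have independent normal entries with mean 0 and variance $1/n$, and denote its columns by $a_j$. Following Todd [13], take $b=A\hat x$ and $c=\hat s+A^T\hat y$, with $\hat x$ and $\hat s$ deterministic. The iterates do not depend on $\hat y$. We consider two choices.

- **The nondegenerate model.** Here $\hat x=\hat s=e$ and $\gamma n\le m\le(1-\gamma)n$. The 1-center is $(e,e)$. We allow $2\le\Lambda\le\infty$, and we put $\ell:=(\ln n)/\varepsilon$ and $B:=\{1,\dots,n\}$.
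- **The degenerate model.** The indices are partitioned into sets $B$ and $N$, each of size at least $\gamma n$, with $(\frac12+\gamma)|B|\le m\le(1-\gamma)|B|$. The components of $\hat x_B$ and $\hat s_N$ lie in $[\gamma,1]$, while $\hat x_N=0$ and $\hat s_B=0$. We require $\varepsilon\ge2^{-n}$ and $2\le\Lambda\le\ln n$, and we put $\ell:=\ln n$.

An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $r$, it fails with probability $O(n^{-r})$, the constant depending only on $r$ and $\gamma$. Polynomially many such events hold simultaneously w.o.p.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds w.o.p. in either model. For every $\nu$ with $2\le\nu\le n^{1/4}\ell^{-C}$, the algorithm started with $\bar\alpha=1$ stops after $k^*$ iterations, where

$$\ell^{-C}\,\frac{\sqrt n}{\nu}\ln\frac1\varepsilon\ \le\ k^*\ \le\ \ell^{C}\,\frac{\sqrt n}{\nu}\ln\frac1\varepsilon .$$

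**Proof.** Write $f\lesssim g$ if $f\le\ell^{C'}g$ for some absolute constant $C'$ and all large $n$. Factors depending only on $\gamma$ are absorbed, because $\ell\ge\ln n$. The range of $\nu$ is empty unless $\ell^C\le n^{1/4}$. By choosing $C$ last, we may therefore assume that each quantity shown to be $\lesssim n^{-1/2}$ tends to zero.

By theorem 3.1, it suffices to show that w.o.p. the path is $K$-regular on $[1,4/\varepsilon]$ with $K\lesssim1$, and is also $K$-balanced in the nondegenerate model. We may always enlarge $K$ to be at least $\ell^2$. Our tool is the leave-one-out method, used for high-dimensional regression by El Karoui, Bean, Bickel, Lim and Yu [5].

*Step 1: properties of $A$.* For an $m\times k$ standard Gaussian matrix with $m\le k$, all singular values lie in $[\sqrt k-\sqrt m-t,\ \sqrt k+\sqrt m+t]$ with probability at least $1-2\exp(-t^2/2)$ [3, theorem II.13]. Hence $\|A\|\le3$ w.o.p.

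Let $0<\eta\le\gamma^2/2$, and let $T\subseteq B$ omit at most $\eta n$ indices of $B$. Then $\sqrt{|T|}-\sqrt m\ge\gamma^2\sqrt n/4$. There are at most $(3/\eta)^{\eta n}$ such sets. Take $t=\gamma^2\sqrt n/8$ and $\eta=\eta(\gamma)$ small. A union bound shows that w.o.p.

$$\|A_T^Ty\|\ge\tfrac18\gamma^2\|y\|\qquad\text{for all such }T\text{ and all }y. \tag{21}$$

The degenerate model needs one more fact. Gordon's inequality [8] states that, for a closed set $\mathcal C$ of unit vectors in $\mathbb R^k$ and an $m\times k$ standard Gaussian matrix $G$,

$$\mathbb E\min_{x\in\mathcal C}\|Gx\|\ge\mathbb E\|g_m\|-\mathbb E\max_{x\in\mathcal C}g_k^Tx,$$

where $g_m$ and $g_k$ are standard Gaussian vectors in $\mathbb R^m$ and $\mathbb R^k$. For the nonnegative unit vectors, the right side is at least $\sqrt{m-1}-\sqrt{k/2}$. The minimum is a 1-Lipschitz function of $G$. Gaussian concentration therefore shows that w.o.p. $\|A_Bx\|\gtrsim\|x\|$ for all $x\ge0$.

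Thus the point $a^*$ of the convex hull of $\{a_j:j\in B\}$ nearest the origin has $\|a^*\|\gtrsim n^{-1/2}$. The vector $y^\circ:=a^*/\|a^*\|^2$ is independent of $A_N$, so w.o.p.

$$A_B^Ty^\circ\ge e,\qquad\|y^\circ\|\lesssim\sqrt n,\qquad\|A_N^Ty^\circ\|_\infty\lesssim1. \tag{22}$$

*Step 2: rough bounds on the centers.* Let $J$ contain all the indices, or all but one. Consider the problem with data $A_J$, $A_J\hat x_J$ and $\hat s_J$.

This problem has strictly feasible primal and dual points. That is clear in the nondegenerate model. In the degenerate model, $\hat x_J$ can be perturbed to a positive feasible point because $A_{B\cap J}$ has rank $m$. Likewise $\hat s_J$ can be perturbed along $A_J^Ty^\circ$.

Fix $\alpha\in[1,4/\varepsilon]$. Let $x$ be the primal $\alpha$-center of this problem, and write

$$t_j:=1/x_j=\alpha\hat s_j+a_j^Ty,\qquad M:=\sum_{j\in J}x_j^2a_ja_j^T.$$

The orthogonality of $x-\hat x_J$ and $t-\alpha\hat s_J$ gives

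$$\hat x_J^Tt+\alpha\hat s_J^Tx=|J|+\alpha\hat x_J^T\hat s_J\lesssim n. \tag{23}$$

Here we use that $\alpha\lesssim1$ in the nondegenerate model, while $\hat x^T\hat s=0$ in the degenerate one.

By (23), $t_j\lesssim1$ on a set $T\subseteq B\cap J$ to which (21) applies. On this set $|a_j^Ty|\lesssim1$ and $x_j\gtrsim1$. Hence

$$\|y\|\lesssim\sqrt n,\qquad\|M^{-1}\|\lesssim1. \tag{24}$$

We also have $e^Tx\lesssim n$. In the nondegenerate model this follows at once from (23). In the degenerate model, (23) bounds the sum over $N\cap J$, and (22) gives

$$\sum_{j\in B\cap J}x_j\le(y^\circ)^TA_J\hat x_J-\sum_{j\in N\cap J}x_j\,a_j^Ty^\circ\lesssim n.$$

So $x_j\lesssim1$ for all but at most $m/2$ indices. Since $\|A\|\le3$,

$$\text{at least } m/2 \text{ eigenvalues of } M \text{ are } \lesssim1. \tag{25}$$

*Step 3: restoring one column.* Fix $j$ and put $a:=a_j$. From now on, let $\bar x$, $\bar t$, $\bar y$, $\bar M$ refer to the problem without column $j$, and let $x$, $t$, $M$ refer to the full problem. Put

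$$\bar b:=\sum_{i\ne j}\bar x_ia_i=b-\hat x_ja,\qquad g_i:=\bar x_ia_i^T\bar M^{-1}a\quad(i\ne j),\qquad q:=a^T\bar M^{-1}a.$$

The barred quantities depend only on the other columns. For any vector $f$ determined by those columns, $|f^Ta|\le\|f\|(\ln n)/\sqrt n$ w.o.p. The definition of $\bar M$ gives

$$\bar x_i^2\,a_i^T\bar M^{-1}a_i\le1,\qquad\bar b^T\bar M^{-1}\bar b\le n. \tag{26}$$

Together with (24), these facts show that w.o.p.

$$|g_i|\lesssim n^{-1/2},\qquad|a^T\bar y|\lesssim1,\qquad|\bar b^T\bar M^{-1}a|\lesssim1,\qquad1\lesssim q\lesssim1. \tag{27}$$

The lower bound on $q$ comes from (25): the projection of $a$ onto the span of the corresponding eigenvectors of $\bar M$ has squared norm at least $m/(4n)$ w.o.p.

Let $\xi$ be the positive root of

$$1/\xi=\alpha\hat s_j+a^T\bar y+q(\xi-\hat x_j),$$

and set $\zeta:=\xi-\hat x_j$. If $\xi\ge1$ then $q\zeta\le1+|a^T\bar y|$. So in all cases

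$$\xi\lesssim1,\qquad|\zeta|\lesssim1,\qquad1/\xi\lesssim1+\alpha\hat s_j.$$

We now construct an approximate center of the full problem. Define $t':=\alpha\hat s+A^T(\bar y+\zeta\bar M^{-1}a)$. Then

$$t'_j=1/\xi,\qquad t'_i=\bar t_i(1+\zeta g_i)\quad(i\ne j),$$

so $t'/\alpha\in F_+(D)$. Define $x'_j:=\xi$ and $x'_i:=\bar x_i(1-\zeta g_i)$ for $i\ne j$. Since $\sum_{i\ne j}\bar x_ig_ia_i=a$, we have $Ax'=b$. Moreover $x'_jt'_j=1$ and $x'_it'_i=1-\zeta^2g_i^2$. By (27), the vector of these products lies within distance $\lesssim n^{-1/2}$ of $e$.

The dual form of [7, proposition 2.1] implies the following: if $s\in F_+(D)$, $Ax'=b$ and $\delta:=\|\alpha Sx'-e\|\le1/4$, then $\|S^{-1}s(\alpha)-e\|\le2\delta$. Applying this with $s=t'/\alpha$, we obtain

$$|x_i/\bar x_i-1|\lesssim n^{-1/2}\quad(i\ne j),\qquad x_j\lesssim1,\qquad t_j\lesssim1+\alpha\hat s_j. \tag{28}$$

*Step 4: the projection matrix.* We have $Q=XA^TM^{-1}AX$. Let $M_-:=M-x_j^2aa^T$ and $q_-:=a^TM_-^{-1}a$. By (28),

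$$\|\bar M^{1/2}M_-^{-1}\bar M^{1/2}-I\|\lesssim n^{-1/2},$$

so $1\lesssim q_-\lesssim1$. The Sherman-Morrison formula gives $M^{-1}a=M_-^{-1}a/(1+x_j^2q_-)$. Hence, for every $f$,

$$|f^TM^{-1}a|\lesssim|f^T\bar M^{-1}a|+n^{-1/2}(f^T\bar M^{-1}f)^{1/2}.$$

Taking $f=\bar x_ia_i$ and using (26)-(28) gives $|Q_{ij}|\lesssim n^{-1/2}$. Taking $f=\bar b$ and $f=a$ gives $|(Qe)_j|=x_j|b^TM^{-1}a|\lesssim1$. A union bound over $j$ proves (R1) and (R2) at the given $\alpha$. Further,

$$P_{jj}=\frac1{1+x_j^2q_-},\qquad Q_{jj}=\frac{x_j^2q_-}{1+x_j^2q_-}.$$

In the nondegenerate model $1\lesssim x_j\lesssim1$ by (28), so both entries are $\gtrsim1$.

For (R3), let $f$ be the projection of $\hat s$ onto $\mathcal N(A)$. This subspace is uniformly distributed and has dimension at least $\gamma n$, so $\|f\|^2\gtrsim n$ w.o.p. Also $\|b\|^2=\|A\hat x\|^2\gtrsim n$ w.o.p. By (28), $\|M\|\lesssim1$ and $\|t\|_\infty\lesssim\alpha$. Since $X^{-1}f\in\mathcal R(P)$ and $t^Tf=\alpha\|f\|^2$,

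$$\|Qe\|^2=b^TM^{-1}b\gtrsim n,\qquad\|Pe\|\ge\frac{e^TX^{-1}f}{\|X^{-1}f\|}\gtrsim\|f\|\gtrsim\sqrt n.$$

*Step 5: all values of $\alpha$.* The estimates above hold simultaneously w.o.p. on a grid of $O(n^4)$ values of $\ln\alpha$ with spacing $n^{-3}$. On any central path $\|Pe\|_\infty\le\sqrt n$. By (3), between grid points each $x_j(\alpha)$ changes by a factor $1+O(n^{-5/2})$, and so $P(\alpha)$ changes by $O(n^{-5/2})$ in norm. After doubling $K$, the estimates hold on the whole interval. ∎

In the degenerate model an approximate solution can be rounded to an exact one, by the projection technique of Ye [16].

**Corollary 4.1.** In the degenerate model take $\nu=n^{1/4}(\ln n)^{-C}$, $\varepsilon=n^{-5}$ and $2\le\Lambda\le\ln n$. W.o.p. the algorithm started at the 1-center stops within $5n^{1/4}(\ln n)^{2C+1}$ iterations. Exact primal and dual optimal solutions are then obtained by solving two further linear systems.

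**Proof.** The iteration bound is that of theorem 4.1. By (23), $x_j(\alpha)\ge\gamma/n$ on $B$ and $s_j(\alpha)\ge\gamma/n$ on $N$. By (H2), the final iterate has $x_j\ge\gamma n^{-3}$ on $B$ and $s_j\ge\gamma n^{-3}$ on $N$.

On the other hand, $\hat s^Tx+\hat x^Ts=x^Ts\le n^{-4}$, so $\|x_N\|_1+\|s_B\|_1\le n^{-4}/\gamma$. For large $n$, therefore, $B=\{j:x_j>s_j\}$.

By (21), projecting $x_B$ onto $\{x_B:A_Bx_B=b\}$ moves it by $O(n^{-4})$. The result is positive, and with $x_N=0$ it is optimal. The system $A_B^Ty=c_B$ has the unique solution $\hat y$, which is dual optimal. ∎

**Remarks**

a) For constant $\nu$, theorem 4.1 shows that halving the gap takes $\sqrt n/(\ln n)^{O(1)}$ iterations w.o.p. in both models. For these step rules, the worst-case exponent $1/2$ is thus also the typical one.

b) The nondegenerate model has the known starting pair $(e,e)$ and allows exact line search. However, $\ell$ depends on $\varepsilon$ there. The estimate is sharp up to logarithmic factors when $1/\varepsilon$ is at most a power of $\ln n$, and it does not reach the accuracy needed for an exact solution.

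## 5. Concluding remarks

The worst-case bound for this algorithm grows in proportion to $\nu$. On a regular path, and in the range we have treated, the actual number of iterations falls in proportion to $1/\nu$. The line search gains about $\nu^2$ in potential per iteration, whereas each constant factor in the gap costs $\nu\sqrt n$.

The limit $\nu\approx n^{1/4}$ comes from (11): the influence of the other variables on one component of the direction is bounded by about $\nu^2/\sqrt n$. We do not know whether (13) persists for larger $\nu$, and in particular for $\rho=2n$. Nor have we treated exact line search in the degenerate model, high accuracy in the nondegenerate model, or starting pairs far from the central path. Our lower bound concerns the line searches of section 3, not every step rule permitted in [7]. No attempt has been made to reduce the exponents of $K$, so the results should be read as asymptotic.
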